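# Which Drafts Can a Bayesian Network Produce? The Chow-Liu Trees of Multiply Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-phase algorithm of Cheng, Greiner, Kelly, Bell and Liu uses the Chow-Liu tree as a draft of a Bayesian network that may have loops. This paper asks which drafts a given structure can produce. For single edges we give a complete, polynomial-time answer: a pair of nodes occurs in the draft of some faithful distribution exactly when no set of at most one node d-separates it. This identifies all the structures whose drafts never contain a false edge. For whole drafts, we prove that no algorithm can decide whether a given tree is a draft of a given structure for some choice of parameters. For faithful parameters, we show that the question contains the validity problem for all linear information inequalities.

**Keywords:** Bayesian networks, structure learning, Chow-Liu tree, mutual information, information inequalities, undecidability

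## 1 Introduction

The *TPDA* algorithm [Cheng *et al.*, 2002] learns a Bayesian network by drafting a structure and then repairing it with conditional independence tests. The draft is the maximum-weight spanning tree for pairwise mutual information. For a faithful, singly connected network, this tree is the true skeleton [Chow and Liu, 1968; Rebane and Pearl, 1987]. For a network with loops, Cheng *et al.* offer it as a heuristic first guess. That use of the tree raises three questions:

- *Possible edges.* Which false edges can the draft of a given structure contain?
- *Safe structures.* For which structures is the draft free of false edges, whatever the faithful parameters?
- *Possible drafts.* Which trees can occur as the whole draft?

The first two have simple answers. A pair can be drafted exactly when it cannot be d-separated by the empty set or by one node (Theorem 1). The safe structures are therefore those in which every missing edge has a cut-set of size at most one. They go well beyond polytrees.

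The third question is undecidable (Theorem 2), although it concerns a single graph and only the ranking of its pairwise statistics. For faithful distributions, we construct from any linear information inequality a structure and a tree such that the tree is a possible draft exactly when the inequality is false (Theorem 3). In particular, some drafts are impossible for reasons that cannot be derived from d-separation and Shannon's inequalities.

Section 2 fixes the definitions. Section 3 treats single edges and Section 4 treats whole drafts. Section 5 discusses earlier work, and Section 6 lists open problems. Appendix A contains the proofs.

Two limits should be noted. Every variable is finite-valued, but we do not bound its number of values in advance. Also, the proof of undecidability uses tied weights and unfaithful distributions. For faithful distributions we prove the reduction of Theorem 3, and we do not claim undecidability.

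## 2 Drafts and Mutual Information

### 2.1 Overview of the Drafting Phase

Let $G$ be a directed acyclic graph (DAG) with $N$ nodes. A distribution is *Markov* to $G$ if it factorizes into conditional probability tables over $G$. It is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$ [Pearl, 1988]. The *skeleton* of $G$ is obtained by ignoring the directions of its arcs, and a pair outside the skeleton is a *false edge*. The *weight* of a pair $X,Y$ is $I(X;Y)$, in bits.

**Definition 1:** *Draft.* List the pairs of positive weight from heaviest to lightest, with ties in any order. Starting from the empty graph, add each pair in turn unless its ends are already connected. Any forest obtained in this way is a **draft** of the distribution. ∎

### 2.2 Basic Facts

We use three standard facts.

1. *Tree paths* [Kruskal, 1956]. A spanning tree $T$ is a draft if and only if its edges have positive weight, and every other pair weighs no more than each edge on the $T$-path between its ends. If all these comparisons are strict, $T$ is the only draft.
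2. *Products.* Given several distributions Markov to $G$, draw from them independently and let each node hold the tuple of its values. The result is Markov to $G$, and all conditional mutual informations add.
3. *Perturbation* [Meek, 1995]. If every variable has at least two values, almost every choice of tables gives a faithful distribution. So, after adding unused values, every Markov distribution is a limit of positive faithful ones. Strict inequalities between weights survive a small enough perturbation.

*TPDA* discards pairs whose weight is at most a threshold $\varepsilon$, whereas Definition 1 takes $\varepsilon=0$. By Fact 2, all weights can be multiplied by any positive integer without losing faithfulness. Hence neither the possible edges nor the possible spanning trees depend on $\varepsilon$.

## 3 Single Edges of a Draft

### 3.1 Formal Description

**Definition 2:** *0-1 graph.* The **0-1 graph** of $G$ joins $X$ and $Y$ when they are d-connected given the empty set, and also given each single other node [de Campos and Huete, 2000; Wille and Bühlmann, 2006]. ∎

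This graph contains the skeleton, and $O(N^3)$ d-separation checks compute it. Appendix A.1 proves that it is the union of the drafts of all faithful distributions.

**Theorem 1:** For distinct nodes $X,Y$ of a DAG $G$, the following are equivalent.

(a) The edge $X$–$Y$ belongs to a draft of some distribution faithful to $G$.

(b) The edge $X$–$Y$ belongs to the 0-1 graph of $G$.

(c) Some positive distribution faithful to $G$ has $I(X;Y)>0$ and $I(X;Y)>\max\{I(X;W),I(Y;W)\}$ for every other node $W$.

**Corollary 1:** No distribution faithful to $G$ has a false edge in a draft if and only if every nonadjacent pair is d-separated by at most one node. In that case, the drafts of faithful distributions are exactly the maximal spanning forests of the skeleton.

### 3.2 Examples

*One possible error.* Take $A\to B$, $B\to C\to E$ and $B\to D\to E$. The only nonadjacent pair that needs two separating nodes is $B,E$. So the false edge $B$–$E$ in the worked example of Cheng *et al.* is the only one that any faithful parameters can produce.

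*Many loops and no errors.* Take a two-layer network of causes and effects, in which two effects share at most one cause. Two effects with a common cause are separated by that cause. All other nonadjacent pairs are separated by the empty set. The structure is safe, however many loops it has.

*One loop and many errors.* Take $A_0\to A_1\to\cdots\to A_n\to Y$ together with $A_0\to Y$. For each $i$, let one fair bit be shared by $A_0,\ldots,A_i,Y$ and another by $A_i,\ldots,A_n,Y$, all bits being independent. Then $I(A_i;Y)=n+2$, while $I(A_i;A_j)=n+2-|i-j|$. The only draft joins $Y$ to every other node, and by Fact 3 this remains true for some faithful distribution. All but two of its edges are false.

## 4 Whole Drafts

### 4.1 Example

Edges that are possible separately need not be possible together. Consider the structure of Verma and Pearl (1990),

$$X\to W\to V\to Y,\qquad W\leftarrow U\to Y .$$

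Every edge of the tree $U$–$W$–$X$–$Y$–$V$ is in the 0-1 graph. By Fact 1, this tree can be a draft only if $I(W;V)\le I(X;Y)$. But every faithful distribution satisfies

$$I(X;Y)\le I(X;U,V)=I(X;V\mid U)\le I(W;V\mid U)=I(W;V)-I(U;V)<I(W;V).$$

Here the weight of the arc $W\to V$ limits how much information can pass, and the weight of $X$–$Y$ measures how much arrives. Our constructions use many pairs of both kinds.

### 4.2 Pipes and Gauges

**Definition 3:** *Pipe, gauge.* A **marked DAG** is a DAG $G_0$ with some marked pairs $(W_j,V_j)$, called **pipes**, and $b\ge1$ marked pairs $(Y_k,Y'_k)$, called **gauges**. The marked nodes are all distinct. The only parent of $V_j$ is $W_j$, and the ends of a gauge have no children. ∎

For a distribution Markov to $G_0$, data processing gives

$$I(Y_k;Y'_k)\le I\big(\mathrm{Pa}(Y_k);\mathrm{Pa}(Y'_k)\big). \tag{4.1}$$

A single tree can compare every pipe with every gauge. Divide the nodes of $G_0$ into groups $\Gamma_0,\ldots,\Gamma_b$ as follows. Put $Y_k$ in $\Gamma_{k-1}$ and $Y'_k$ in $\Gamma_k$. Put every $V_j$ in $\Gamma_b$, and all remaining nodes in $\Gamma_0$.

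Form $G$ by giving each group a new common child, its *hub*. Let $T$ consist of the gauges and the edges from nodes to their hubs. This is a spanning tree, and the $T$-path between the ends of any pipe crosses every gauge. Appendix A.2 proves:

**Proposition 1:** Let $c$ denote the least weight of a gauge.

(i) If $T$ is a draft of a distribution Markov to $G$, then its marginal on the old nodes is Markov to $G_0$, $c>0$, and every pipe weighs at most $c$.

(ii) Suppose a distribution Markov to $G_0$ has $c>0$, and every pair other than a gauge weighs at most $c$. Then $T$ is a draft of some distribution Markov to $G$. If all those pairs weigh less than $c$, then $T$ is the only draft of some positive distribution faithful to $G$.

### 4.3 Arbitrary Parameters

**Theorem 2:** No algorithm can decide, given a DAG $G$ and a spanning tree $T$ on its nodes, whether $T$ is a draft of some distribution Markov to $G$.

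The proof, in Appendix A.3, gives each element of a matroid a pipe, and uses gauges to check the bases and circuits. It then shows that any distribution passing these checks contains an exact entropic representation of the matroid.

### 4.4 Faithful Parameters

A *linear information inequality* is a statement $\sum_S c_S H(V_S)\ge0$, where the $c_S$ are integers and $V_S=(V_i:i\in S)$. It is *valid* if it holds for all finite-valued variables.

**Theorem 3:** An algorithm converts any linear information inequality into a DAG $G$ and a spanning tree $T$ with the following properties.

- If the inequality is valid, $T$ is not a draft of any distribution faithful to $G$.
- If it is not valid, $T$ is the only draft of some positive distribution faithful to $G$.

Thus any effective criterion for the drafts of faithful distributions would decide all linear information inequalities. This holds whether or not ties are allowed. The proof is in Appendix A.4, together with the following consequence.

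A *polymatroid* is a monotone submodular set function that vanishes on the empty set. These are exactly the formal entropy functions that obey Shannon's inequalities.

**Corollary 2:** There are a DAG $G$ and a spanning tree $T$ such that $T$ is not a draft of any distribution faithful to $G$, yet $T$ is the only draft of a polymatroid whose conditional independences are exactly the d-separations of $G$.

## 5 Related Work

### 5.1 Trees and Low-Order Dependence

Table 1 places our results next to the classical guarantees.

| Source | Structures | Result |
|---|---|---|
| [Chow and Liu, 1968] | Trees | The draft is the skeleton |
| [Rebane and Pearl, 1987] | Polytrees | The draft is the skeleton |
| Theorem 1, Corollary 1 | All DAGs | The possible edges and the safe structures |
| Theorems 2 and 3 | All DAGs | Hardness of recognizing possible drafts |

*Table 1: Results on drafts (all but Theorem 2 concern faithful distributions)*

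De Campos and Huete (2000) and Wille and Bühlmann (2006) use tests of order zero and one to approximate a network. The implication from (a) to (b) in Theorem 1 is the classical data-processing argument. Our contribution is the converse. Its proof uses the familiar parity construction for d-connection and the one-time pad.

Chickering and Meek (2006) examine a different part of *TPDA*. They show that its monotone DAG-faithfulness assumption conflicts with faithfulness outside a restricted class of structures. Chaudhuri (2014) gives sufficient conditions for ordering dependences in Gaussian models, with completeness results for trees. The inequality in Section 4.1 is related to the bottleneck inequalities of Finkelstein *et al.* (2021).

### 5.2 Information Inequalities and Network Coding

Li (2023) and Kühne and Yashfe (2022) prove that conditional independence implication is undecidable. Li (2024) extends this to the independences implied by two Bayesian network structures together. Theorem 2 rests on the matroid theorem of Kühne and Yashfe. It shows that undecidability arises with one structure and with unconditional statistics of pairs.

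The idea of turning a matroid into a communication network comes from Dougherty *et al.* (2007), who also show that Shannon's inequalities do not determine network capacity. Chan and Grant (2008) encode a given entropy function by a network with specified rates and capacities. A draft specifies no numbers, and our pipes may be noisy. The grid of Appendix A.4 handles the first difficulty, and a standard chain-rule argument handles the second. The decidability of linear information inequalities is discussed as an open problem by Abo Khamis *et al.* (2020).

## 6 Future Work and Conclusion

### 6.1 Future Work

1. Theorem 3 is a reduction in one direction. We do not know whether recognizing the drafts of faithful distributions reduces to deciding information inequalities.
2. Our constructions use variables with many values. We do not know whether Theorem 1 holds for binary variables.
3. The trees in Theorems 2 and 3 have many false edges. The problem may be easier when their number is bounded.

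### 6.2 Conclusion

Under faithfulness, the edges that the drafting phase can propose are exactly those that survive all tests of order zero and one. This settles when the draft is guaranteed to contain only true edges. Which of these edges can be proposed together is as hard as the validity of information inequalities, and without faithfulness it is undecidable.

## Appendix A: Proofs

### A.1 Proof of Theorem 1 and Corollary 1

A *trek* is a walk without colliders. It consists of two directed paths, possibly trivial, that start at a common *top*.

**Lemma 1.1** Suppose $X$ and $Y$ are d-connected given the empty set and given $\{W\}$. Then in some distribution Markov to $G$, $X$ and $Y$ equal the same fair bit, and this bit is independent of $W$.

**Proof:** If some trek between $X$ and $Y$ avoids $W$, generate a bit at its top and copy it along the trek. Make all other nodes constant.

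Otherwise $W$ lies on every such trek. At least one trek exists, so $W$ is an ancestor of $X$ or of $Y$. By symmetry we may assume that a directed path $\rho$ leads from $W$ to $Y$ and avoids $X$.

Take a path from $X$ to $Y$ that is open given $\{W\}$. At each collider other than $W$, insert a detour down a directed path to $W$ and back. In the resulting walk, the colliders are exactly the occurrences of $W$. Pass to a subwalk from $X$ to $Y$ whose interior avoids both ends. It still contains $W$, since otherwise it would be a trek avoiding $W$.

Let $\tau_1$ be its part from $X$ to the first $W$, and $\tau_2$ its part from the last $W$ to $Y$. Both are treks with an arrowhead at $W$. The top of $\tau_2$ is not $Y$, since that would close a directed cycle with $\rho$.

Generate independent fair bits $s$ and $t$ at the tops of $\tau_1$ and $\tau_2$, and assign values as follows.

- The nodes of $\tau_1$ other than $W$ store $s$.
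- The interior nodes of $\tau_2$ store $t$.
- The node $W$ reads $s$ and $t$ from its parents and stores $s\oplus t$. The interior nodes of $\rho$ copy this bit.
- The node $Y$ reads $t$ and $s\oplus t$ from its parents and stores $s$.

A node with several duties stores a tuple, and a node with none is constant. This distribution is Markov to $G$. By the choice of the walks, $X$ and $Y$ store only $s$, and $W$ stores only $s\oplus t$. ∎

**Proof of Theorem 1:** *(a) implies (b).* A drafted pair has positive weight, so the empty set does not separate it. Suppose that $W$ does. Then

$$I(X;W)-I(X;Y)=I(X;W\mid Y).$$

If the right side were zero, faithfulness and the intersection property of d-separation would separate $X$ from $\{Y,W\}$ by the empty set, a contradiction. So $I(X;W)>I(X;Y)$, and likewise $I(Y;W)>I(X;Y)$. Hence $X$ and $Y$ are already connected when their pair is reached, contrary to (a).

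*(b) implies (c).* Take the product of the $N-2$ distributions of Lemma 1.1, one for each $W$, with one more that copies a bit along a trek between $X$ and $Y$. Then $I(X;Y)=N-1$. Each factor contributes at most one bit to $I(X;W)=I(Y;W)$, and the factor for $W$ contributes nothing. Now apply Fact 3.

*(c) implies (a).* The node $X$ is still isolated when the pair $X,Y$ is reached. ∎

**Proof of Corollary 1:** The first claim follows from Theorem 1. Under faithfulness, adjacent nodes have positive weight, so a draft inside the skeleton is a maximal spanning forest of it.

Conversely, given such a forest, let the ends of each of its edges share a private bit. Its edges weigh 1 and all other pairs weigh 0. After a small perturbation, its edges still come first, and nodes in different components remain independent. ∎

### A.2 Proof of Proposition 1

(i) The hubs have no children, so summing them out leaves a distribution Markov to $G_0$. Every gauge is an edge of $T$ and lies on the $T$-path between the ends of every pipe. The rest is Fact 1.

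(ii) Give each node of $G_0$ an extra independent component, its *key*, with entropy greater than $c$. Let each hub copy the keys of its group. Weights within $G_0$ do not change. A node and its own hub have weight greater than $c$, and all other pairs involving a hub have weight zero.

Thus every edge of $T$ weighs at least $c$, and every other pair at most $c$. Fact 1 gives the first claim. In the strict case, Facts 1 and 3 give the second. ∎

### A.3 Proof of Theorem 2

A matroid with rank function $r$ is *entropic* if there are finite-valued variables $(K_e)$ and a constant $c>0$ such that $H(K_S)=c\,r(S)$ for every set $S$ of elements. We use the following theorem: *no algorithm decides whether a given finite matroid is entropic* [Kühne and Yashfe, 2022].

Call $(Z;(V_i))$ a **star** if the $V_i$ are mutually independent given $Z$. For a star, put

$$f(S)=I(Z;V_S)=H(V_S)-\sum_{i\in S}H(V_i\mid Z). \tag{A.1}$$

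The first expression shows that $f$ is monotone, and the second that it is submodular. For disjoint $S,S'$,

$$I(V_S;V_{S'})=f(S)+f(S')-f(S\cup S'). \tag{A.2}$$

Given a matroid, delete its elements of rank zero and duplicate each remaining element. This does not affect whether it is entropic. Every element $e$ now has a parallel mate $e'$. We may assume that the total rank $d$ is positive. Build a marked DAG $G_0$ with the following nodes.

- There are roots $X_1,\ldots,X_d$.
- Each element $e$ has a pipe $W_e\to V_e$, where $W_e$ is a child of all the roots.
- Each basis $B$ and index $j\le d$ have a gauge, whose ends have the parent sets $\{X_j\}$ and $V_B$.
- Each circuit $C$ and element $e\in C$ have a gauge, whose ends have the parent sets $\{V_e\}$ and $V_{C-e}$.

Form $G$ and $T$ as in Section 4.2. The next three lemmas show that $T$ is a draft of some distribution Markov to $G$ exactly when the matroid is entropic. This proves Theorem 2.

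**Lemma 2.1** If the matroid is entropic, then $T$ is a draft of some distribution Markov to $G$.

**Proof:** Let the roots be the variables $K_e$ of one basis. They are independent and determine every $K_e$. Put $W_e=V_e=K_e$.

Let both ends of the gauge for $(B,j)$ equal $X_j$, and both ends of the gauge for $(C,e)$ equal $K_e$. These values are functions of the respective parents, since $B$ spans the matroid and $C-e$ spans $e$. Every node has entropy $c$. So every pair weighs at most $c$, and every gauge weighs exactly $c$. Apply Proposition 1(ii). ∎

For the converse, suppose $T$ is a draft, and take $c>0$ from Proposition 1(i). Let $Z$ be the tuple of all the $X_j$ and $W_e$. Then $(Z;(V_e))$ is a star.

**Lemma 2.2** For this star, $f(S)=c\,r(S)$ for every $S$.

**Proof:** The pipes give $f(e)=I(W_e;V_e)\le c$. For a basis $B$, the independence of the roots and (4.1) give

$$f(B)\ge I(X_1,\ldots,X_d;V_B)\ge\sum_j I(X_j;V_B)\ge dc .$$

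By subadditivity, $f(S)=c|S|$ for every subset $S$ of a basis.

For a circuit $C$ and $e\in C$, (A.2) and (4.1) give

$$f(C)-f(C-e)=f(e)-I(V_e;V_{C-e})\le0 .$$

Let $J$ be a maximal independent subset of $S$. Each $e\in S\setminus J$ lies in a circuit contained in $J+e$. By submodularity and monotonicity, adding $e$ to any superset of $J$ leaves $f$ unchanged. Hence $f(S)=f(J)=c\,r(S)$. ∎

It remains to remove the noise from the $V_e$. We use the double Markov argument [Csiszár and Körner, 2011].

**Lemma 2.3** There are finite-valued variables $(K_e)$ with $H(K_S)=f(S)$ for every $S$.

**Proof:** Let $K_e$ be the conditional distribution $P(V_e\in\cdot\mid Z)$, regarded as a function of $Z$. The distribution of $V_S$ given $Z$ is the product of the $K_e$ for $e\in S$. Therefore $f(S)=I(K_S;V_S)$.

Since $e$ and $e'$ are parallel, $I(Z;V_e\mid V_{e'})=f(\{e,e'\})-f(e')=0$. Also, $V_e$ and $V_{e'}$ are independent given $Z$. So, with probability one,

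$$K_e=P(V_e\in\cdot\mid Z,V_{e'})=P(V_e\in\cdot\mid V_{e'}).$$

Thus $K_e$ is a function of $V_{e'}$ as well as of $Z$, which gives $H(K_e)\le I(Z;V_{e'})=c$. But $I(K_e;V_e)=f(e)=c$, so $K_e$ is also a function of $V_e$. Hence $I(K_S;V_S)=H(K_S)$. ∎

### A.4 Proof of Theorem 3 and Corollary 2

Let the inequality be $\Lambda=\sum_S c_SH(V_S)\ge0$, in the variables $V_0,\ldots,V_{n-1}$. Put $\sigma_i=\sum_{S\ni i}c_S$, and call the inequality *balanced* if every $\sigma_i$ is zero. Chan (2003) proves that the inequality is valid if and only if all $\sigma_i\ge0$ and the balanced inequality

$$\Lambda-\sum_i\sigma_i H\big(V_i\mid (V_j)_{j\ne i}\big)\ge0$$

is valid. So we may assume that $\Lambda$ is balanced. (If some $\sigma_i<0$, use the invalid balanced inequality $-I(V_0;V_1)\ge0$.)

**Lemma 3.1** One can compute integers $w,m\ge2$ and an identity

$$\Lambda=w\sum_{i=0}^{n-1}I(Z;V_i)-\sum_{k=0}^{m-1}I(A_k;B_k) \tag{A.3}$$

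that holds for all stars. Here each $A_k$ is either $Z$ or one of the $V_i$, and each $B_k$ is a nonempty set of the $V_i$ that does not contain $A_k$.

**Proof:** By balance and (A.1), $\Lambda=\sum_Sc_Sf(S)$. A term with $c_S<0$ supplies $|c_S|$ subtracted copies of $I(Z;V_S)$. In a term with $c_S>0$, use (A.2) to write

$$f(S)=\sum_{i\in S}I(Z;V_i)-\sum_{i\in S}I\big(V_i;V_{S\cap\{0,\ldots,i-1\}}\big),$$

and omit the term with an empty set. Finally, add and subtract copies of each $I(Z;V_i)$ until the positive coefficients are equal and $w,m\ge2$. ∎

A tree compares individual weights, whereas (A.3) compares sums. We therefore arrange many stars so that each pipe carries the whole first sum and each gauge carries the whole second sum.

**The grid.** A *cell* is a point $\alpha=(x,y)$ of $(\mathbb Z/nw)^n\times(\mathbb Z/m)^m$, with coordinates indexed from zero. A *row* consists of the $nw$ cells obtained by varying one coordinate $x_j$. Its *role* at the cell $(x,y)$ is $j+\sum_l x_l \bmod n$. A *column* consists of the $m$ cells obtained by varying one coordinate $y_j$. Its role at $(x,y)$ is $j+\sum_l y_l \bmod m$.

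These definitions give the following properties.

- Each cell has exactly one row in each of the $n$ roles, and exactly one column in each of the $m$ roles.
- A row plays each role $w$ times, and a column plays each role once.
- Two distinct lines (rows or columns) share at most one cell.
- If there are $M$ cells, there are $M/w$ rows and $M$ columns.

**The network.** The marked DAG $G_0$ has a root $Z_\alpha$ for each cell. It has a pipe $W_R\to V_R$ for each row $R$, where the parents of $W_R$ are the roots of the cells of $R$.

Write $V^\alpha_i$ for the node $V_R$ whose row has role $i$ at $\alpha$. Define $A_k^\alpha$ and $B_k^\alpha$ by substituting $Z_\alpha$ and $V_i^\alpha$ for $Z$ and $V_i$ in $A_k$ and $B_k$.

Each column $Q$ has a gauge $(Y_Q,Y'_Q)$. For each cell $\alpha\in Q$, if $Q$ has role $k$ there, make $A^\alpha_k$ a parent of $Y_Q$ and the nodes of $B_k^\alpha$ parents of $Y'_Q$. Form $G$ and $T$ as in Section 4.2. Theorem 3 follows from the next two lemmas.

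**Lemma 3.2** If the inequality is not valid, then $T$ is the only draft of some positive distribution faithful to $G$.

**Proof:** Take variables with $\Lambda<0$ and put $Z=(V_0,\ldots,V_{n-1})$. This is a star. Let $a=w\sum_iH(V_i)$.

Let the roots $Z_\alpha$ be independent copies of $Z$. From each cell where $R$ has role $i$, let $W_R$ and $V_R$ store that cell's copy of $V_i$. From each cell where $Q$ has role $k$, let $Y_Q$ and $Y'_Q$ store that cell's copies of $A_k$ and $B_k$, respectively. Every non-root is then a function of its parents.

Each pipe weighs $a$. By (A.3), each gauge weighs $\sum_kI(A_k;B_k)=a-\Lambda>a$. Any other two nodes are functions of two sets of roots with at most one root in common, so their weight is at most $H(Z)\le a$. Apply the strict case of Proposition 1(ii). ∎

**Lemma 3.3** If $T$ is a draft of a distribution faithful to $G$, then the inequality is not valid.

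**Proof:** Take $c$ from Proposition 1(i). We can realize each $V_R$ as a function of the roots of $R$ and a noise variable $\eta_R$, with all roots and noises independent. Order the cells in any way. Let $Z_{<\alpha}$ be the roots before $\alpha$, and let $Z_*$ be all the roots.

*Stars.* The rows through $\alpha$ have no other cell in common. Hence, given any value of $Z_{<\alpha}$ of positive probability, $(Z_\alpha;(V_i^\alpha))$ is a star. By (A.3), the average of $\Lambda$ over these stars is

$$\Lambda_\alpha=w\sum_iI(Z_\alpha;V^\alpha_i\mid Z_{<\alpha})-\sum_kI(A_k^\alpha;B_k^\alpha\mid Z_{<\alpha}).$$

It suffices to show that $\sum_\alpha\Lambda_\alpha<0$.

*Pipes.* For each row $R$, the chain rule gives

$$\sum_{\alpha\in R}I(Z_\alpha;V_R\mid Z_{<\alpha})\le I(Z_*;V_R)=I(W_R;V_R)-I(W_R;V_R\mid Z_*)<c. \tag{A.4}$$

The equality holds because $V_R$ is independent of $Z_*$ given $W_R$. The last step is strict because $W_R$ and $V_R$ are adjacent and the distribution is faithful.

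*Gauges.* Fix a column $Q$. For $\alpha\in Q$, write $A^\alpha,B^\alpha$ for $A_k^\alpha,B_k^\alpha$, where $k$ is the role of $Q$ at $\alpha$. The cells of $Q$ have distinct values of $y$, while $y$ is constant along every row. So the pairs $(A^\alpha,B^\alpha)$, for $\alpha\in Q$, depend on disjoint sets of roots and noises, and are independent. By (4.1),

$$c\le I(Y_Q;Y'_Q)\le\sum_{\alpha\in Q}I(A^\alpha;B^\alpha).$$

We next show that conditioning on $Z_{<\alpha}$ cannot decrease a term of this sum. Let $E$ be the roots before $\alpha$ on the row of $A^\alpha$, with $E$ empty if $A^\alpha=Z_\alpha$. Let $F$ be the roots before $\alpha$ on the rows of $B^\alpha$.

These rows meet only at $\alpha$. So $E$ is independent of $(B^\alpha,F)$, and $F$ is independent of $(A^\alpha,E)$. The other roots before $\alpha$ are independent of $(A^\alpha,B^\alpha,E,F)$. Therefore

$$I(A^\alpha;B^\alpha)\le I(A^\alpha,E;B^\alpha,F)=I(A^\alpha;B^\alpha\mid E,F)=I(A^\alpha;B^\alpha\mid Z_{<\alpha}),$$

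and hence

$$\sum_{\alpha\in Q}I(A^\alpha;B^\alpha\mid Z_{<\alpha})\ge c. \tag{A.5}$$

*Summation.* Sum (A.4) over the $M/w$ rows and (A.5) over the $M$ columns. Each combination of a cell and a role is counted once, so

$$\sum_\alpha\Lambda_\alpha<w\cdot\frac Mw\cdot c-Mc=0 .$$

Some star therefore has $\Lambda<0$. ∎

**Proof of Corollary 2:** Zhang and Yeung (1998) prove that the balanced inequality

$$I(V_0;V_1)+I(V_0;V_2,V_3)+3I(V_2;V_3\mid V_0)+I(V_2;V_3\mid V_1)-2I(V_2;V_3)\ge0$$

is valid, and that some polymatroid $h$ violates it. Build $G$ and $T$ from this inequality. By Lemma 3.3, no faithful distribution has $T$ as a draft.

Now repeat the constructions of Lemma 3.2 and Proposition 1(ii), replacing the independent copies of $Z$ by a direct sum of copies of $h$, and the keys by further summands. Each node of $G$ becomes a set of elements of this direct sum. Evaluating unions defines a polymatroid on the nodes of $G$. The weight calculations use only additivity over summands and the polymatroid axioms, so $T$ satisfies the comparisons of Fact 1 strictly.

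Each node consists of elements held by its parents, together with whole summands that occur only in that node and its descendants. In a topological order, each node is therefore independent of its predecessors given its parents. These statements imply all d-separations by the semigraphoid axioms [Verma and Pearl, 1988], which hold for polymatroids.

Finally, add a small positive multiple of the entropy function of a faithful distribution. This removes every other independence and preserves the strict comparisons. ∎
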